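Claude

*Autonomous unpublished manuscript*

Article

# Efficient Estimators with Sharp Maximal Bias Bounds for Smooth Moment Condition Models

**Abstract:** We construct robust versions of the minimum empirical divergence estimators for smooth, nondegenerate moment condition models with a compact convex parameter space. They use neither a reference distribution nor the contamination level. On clean data, they coincide with the original root-$n$ consistent estimator with probability tending to one, so no efficiency is lost. When an adversary replaces a fraction $\varepsilon$ of the sample, we compare their maximal bias with a lower bound that every consistent estimator obeys at the same distribution. For a scalar component of the parameter and moment functions $u(x)-\Gamma\theta$, this bound is attained asymptotically at every distribution of the model and every $\varepsilon>0$. For other smooth moment functions, it is attained up to a factor tending to one as $\varepsilon\to0$, provided that the parameter values compatible with the contamination lie within $o(\sqrt\varepsilon)$ of the true one. This removes the factor two from the classical guarantee for minimum distance estimators. For $p$ components taken jointly, the factor is $2p/(p+1)$, and it cannot be lowered in general.

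**Keywords:** moment condition models; divergences; maximal bias; efficiency; Helly's theorem

## 1. Introduction

Let $\mathcal X\subset\mathbb R^m$ be a known Borel set and let $\Theta\subset\mathbb R^d$ be compact and convex. For $\theta\in\Theta$, let $g_\theta=g(\cdot,\theta):\mathcal X\to\mathbb R^l$ be a Borel function. Writing $Qf=\int f\,dQ$, we consider the moment condition model

$$\mathcal M=\bigcup_{\theta\in\Theta}\mathcal M_\theta,\qquad \mathcal M_\theta=\{Q\text{ probability on }\mathcal X:\ Q\|g_\theta\|<\infty,\ Qg_\theta=0,\ Qh\le1\}.\tag{1}$$

The Borel function $h:\mathcal X\to[0,\infty)$ records a known tail bound, if one is available. The choice $h\equiv0$ gives the usual model. The sample $X_1,\dots,X_n$ is i.i.d. with law $P_0\in\mathcal M_{\theta_0}$ and empirical measure $P_n$. The target is $\beta_0=B\theta_0$, where $B$ is a given $p\times d$ matrix.

Standard procedures include the generalized method of moments (GMM) [1], empirical likelihood (EL) [2], exponential tilting (ET) [3] and generalized empirical likelihood [4]. The minimum empirical divergence estimators of [5] form a large class containing EL and ET. Under regularity conditions they attain the efficiency bound of [6], but their influence functions are in general unbounded when $g$ is [7,8]. Versions based on the Huber function were proposed in [7,9,10].

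Our starting point is the paper of Toma [11], who truncates the score of the dual form of the divergence. Propositions 1–4 of that paper state that the resulting Z-estimators are consistent, asymptotically normal and B-robust. Efficiency is traded for robustness, and no optimality is established. The truncation involves a shift and a scale defined through the underlying law, and the implementation is left open. Moreover, bounded influence cannot be combined with Fisher consistency on the whole of every model. For $g_\theta(x)=x-\theta$ and $\theta_0$ interior, the law $(1-\varepsilon)P_0+\varepsilon\delta_x$ belongs to the model for small $\varepsilon$, which forces the influence function to be $x-\theta_0$. We therefore ask how small the contamination bias of a consistent estimator can be at a given $P_0$, and whether an efficient estimator can reach that value.

Several results go beyond the influence function. Kitamura, Otsu and Evdokimov [12] prove minimax optimality in Hellinger neighbourhoods of radius of order $n^{-1/2}$. Forneron [13] obtains equivalence with an oracle when outliers form a sufficiently small vanishing fraction of the sample. For a fixed fraction $\varepsilon$, the algorithms of Rohatgi and Syrgkanis [14] and of Zhang and Singer [15] take $\varepsilon$ as an input and have error bounds of order $\sqrt\varepsilon$.

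The closest general result is due to Donoho and Liu [16]. The bias of a Fisher consistent functional is at least a modulus of continuity evaluated at $\varepsilon$, and that of the minimum distance functional is at most the modulus at $2\varepsilon$. Zhu, Jiao and Steinhardt [17] give finite-sample versions of the upper bound. Sharp worst-case results are known for some parametric families [18], for a mean under a covariance bound [19] and, without contamination, for a mean in moment classes [20]. We know of no earlier result that closes the gap between $\varepsilon$ and $2\varepsilon$ at each law of an overidentified model.

For smooth, nondegenerate models (Assumptions 1 and 2), we construct a statistic with the following properties.

- It equals a given root-$n$ consistent estimator on clean data, with probability tending to one (Proposition 4).
- If $g_\theta=u-\Gamma\theta$, its asymptotic maximal bias is at most
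$$\kappa_p:=\frac{2p}{p+1}$$
times that of any consistent estimator, at every $P_0$, in every direction and for every $\varepsilon>0$. For other smooth $g$, the same holds with $\kappa_p+o(1)$ as $\varepsilon\to0$, at every $P_0$ satisfying Assumption 3 (Theorem 1 and Corollary 1).
- Since $\kappa_1=1$, the comparison is exact for a scalar target. For every $p$, there is a model with one overidentifying restriction in which no estimator improves on $\kappa_p$ relative to the lower bound (Proposition 5).

Several ideas are borrowed. The lower bound is the argument of [16], and the passage to finite samples through half-spaces follows [16,17]. The number $\kappa_p$ is the constant of Bohnenblust [21]. Grünbaum [22,23] studied it for balls of unequal radii and related it to projections and retractions, and Lemma A2 is a form of his inequality. Intersecting the sets allowed by different hypotheses is in the spirit of Lepskii [24]. Comparing the data with all candidate laws at once was used to improve the constant of minimum distance density estimation in [25]. Constraining an efficient estimator to a robust region appears in [26].

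Section 2 contains the assumptions, a dual form of the total variation distance to the model, and the lower bound. Section 3 defines the estimators and gives their asymptotic and robustness properties. All proofs are collected in Appendix A.

## 2. Divergences and Contamination

### 2.1. Assumptions and Minimum Empirical Divergence Estimators

Dots denote derivatives in $\theta$, and $\|\cdot\|$ is the Euclidean or operator norm. Where measurability is in doubt, lower bounds on probabilities refer to inner probability.

**Assumption 1.** There is $r_0>0$ such that, for every $\theta\in\Theta$ and every $z\in\mathbb R^l$ with $\|z\|\le r_0$, some finitely supported probability $H$ satisfies $Hg_\theta=z$ and $Hh\le1-r_0$.

**Assumption 2.** For every $x$, the function $g(x,\cdot)$ is $C^2$ on an open set containing $\Theta$. There is $M>0$ such that $\|\dot g_\theta(x)\|^2+\|\ddot g_\theta(x)\|\le M(1+h(x))$ on $\mathcal X\times\Theta$.

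Assumption 1 says that the constraints remain feasible after a small perturbation. Assumption 2 allows $g$ itself to be unbounded. We call the model *affine* if $g_\theta(x)=u(x)-\Gamma\theta$ for a fixed matrix $\Gamma$. Affine models satisfy Assumption 2.

For a convex function $\varphi$ with $\varphi(1)=0$ and conjugate $\varphi^*$, the minimum empirical divergence estimator [5] is

$$\hat\theta_\varphi=\arg\inf_{\theta\in\Theta}\ \sup_{t_0,\,t}\ P_n\big[t_0-\varphi^*(t_0+t^\top g_\theta)\big].$$

With $G=P_0\dot g_{\theta_0}$ and $\Omega=P_0g_{\theta_0}g_{\theta_0}^\top$, its efficiency means that

$$\sqrt n(\hat\theta_\varphi-\theta_0)\rightsquigarrow N\big(0,(G^\top\Omega^{-1}G)^{-1}\big).\tag{2}$$

For EL and ET under Assumption 2, Theorem 3.2 of [4] gives (2) when $\theta_0$ is interior and is the only zero of $P_0g_\theta$, $G$ has rank $d$, $\Omega$ is nonsingular, and $P_0\sup_\theta\|g_\theta\|^q<\infty$ for some $q>2$. Other divergences are treated in [5].

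### 2.2. The Total Variation Distance to the Model

Put $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$ and

$$D(P,\theta)=\inf_{Q\in\mathcal M_\theta}\mathrm{TV}(P,Q),\qquad \Delta_n=\sup_{\theta\in\Theta}|D(P_n,\theta)-D(P_0,\theta)|.$$

The measure $Q$ is not required to be absolutely continuous with respect to $P$. For a function $w$, the symbols $\inf w$ and $\sup w$ refer to the whole of $\mathcal X$.

**Proposition 1.** *Let Assumption 1 hold.*

*(a) For every probability $P$,*

$$D(P,\theta)=\max_w P\big[w\wedge(\inf w+1)\big],\tag{3}$$

*where $w$ ranges over the functions $\lambda^\top g_\theta+\nu(h-1)$, with $\lambda\in\mathbb R^l$ and $\nu\ge0$, that are bounded below.*

*(b) If $Qh\le1$ and $Q\|g_\theta\|<\infty$, then $D(Q,\theta)\le\|Qg_\theta\|/r_0$.*

*(c) Under Assumption 2, there is a constant $K$, depending only on the model, such that for $n\ge2$ and $0<\delta<1$,*

$$\Pr\Big(\Delta_n>K\sqrt{\log(n/\delta)/n}\Big)\le\delta.$$

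### 2.3. Maximal Bias and Its Lower Bound

An *$\varepsilon$-corrupted sample* is any $X'\in\mathcal X^n$ with $X_i'\ne X_i$ for at most $\varepsilon n$ indices. It may depend on the whole clean sample. Its empirical measure $P_n'$ satisfies $\mathrm{TV}(P_n',P_n)\le\varepsilon$. The maximal bias of an estimator $T_n$ in the direction $c\in\mathbb R^p$ is

$$b_n(T_n;c,\varepsilon)=\sup\{c^\top(T_n(X')-\beta_0):\ X'\text{ is }\varepsilon\text{-corrupted}\}.$$

The supremum over $c$ in a dual unit ball is the maximal error in the corresponding norm.

Define the compact convex sets $S(P,\eta)$ and the modulus at $P_0$ by

$$S(P,\eta)=\overline{\mathrm{conv}}\{B\theta:\ D(P,\theta)\le\eta\},\qquad \omega_c(\eta)=\max_{\beta\in S(P_0,\eta)}c^\top(\beta-\beta_0).$$

The triangle inequality and the definition of $\Delta_n$ give

$$S(P,\eta)\subset S\big(P',\eta+\mathrm{TV}(P,P')\big),\qquad S(P_n,\eta)\subset S(P_0,\eta+\Delta_n).\tag{4}$$

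We call $T_n$ *consistent* if, for every $\theta$, the laws in $\mathcal M_\theta$ under which $T_n\to B\theta$ in probability are dense in $\mathcal M_\theta$ for total variation. This weak requirement admits estimators whose convergence needs regularity conditions.

**Proposition 2.** *If $T_n$ is consistent, then for every $P_0\in\mathcal M_{\theta_0}$, every $c$ and every $\varepsilon>0$,*

$$b_n(T_n;c,\varepsilon)\ge\omega_c(\varepsilon-)-o_P(1).$$

The bound holds at each $P_0$ separately. In some models it excludes robustness altogether. If Assumption 1 holds, $h\equiv0$, and $\lambda^\top g_\theta$ is unbounded below for all $\theta$ and all $\lambda\ne0$, then (3) gives $D\equiv0$. Any positive contamination can then drive a consistent estimator close to any point of $B\Theta$. This happens for an unrestricted mean, and it is the reason for allowing a tail bound in (1).

## 3. Robust and Efficient Estimators for Moment Condition Models

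### 3.1. Construction of the Estimators

Suppose that the data have law $P$. If the true law were $Q\in\mathcal M$, the contamination would be at least $\mathrm{TV}(P,Q)$. An answer in $S(Q,\mathrm{TV}(P,Q))$ would then be as accurate as Proposition 2 permits. We look for an answer that meets this requirement, as nearly as possible, for all $Q$ at once.

Fix a tolerance $s>0$ for the sampling error and define

$$C_\kappa(P)=\bigcap_{Q\in\mathcal M}S\big(Q,\ \kappa\,\mathrm{TV}(P,Q)+s\big),\tag{5}$$

$$\kappa(P)=\inf\{\kappa\ge1:\ C_\kappa(P)\ne\emptyset\},\qquad C(P)=\bigcap_{\kappa>\kappa(P)}C_\kappa(P).$$

Let $\tilde\theta:\mathcal X^n\to\Theta$ be any pilot estimator. The main example is $\hat\theta_\varphi$, given an arbitrary value when it is undefined. For the observed sample $X'$, the new estimator is the Euclidean projection

$$\hat\beta_n(X')=\arg\min_{\beta\in C(P_n')}\|\beta-B\tilde\theta(X')\|.\tag{6}$$

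In asymptotic statements we take $s=s_n=n^{-1/2}\log n$. Under Assumptions 1 and 2, Proposition 1(c) then gives $\Pr(\Delta_n\le s_n/2)\to1$.

The next proposition shows that (6) is well defined. In the affine scalar case without a tail bound, it also reduces (5) to an inf–sup of a truncated empirical mean in $2l+1$ variables. Write $\sigma(v)=\max_{\theta\in\Theta}v^\top\theta$.

**Proposition 3.** *Let Assumption 1 hold and let $P$ be any probability.*

*(a) We have $\kappa(P)\le2$, and $C(P)$ is nonempty, compact and convex. If $D(P,\theta)\le s$, then $B\theta\in C(P)$.*

*(b) If the model is affine, then $\kappa(P)\le\kappa_p$.*

*(c) If the model is affine, $h\equiv0$ and $p=1$, then $C(P)=[-U(-B),U(B)]$, where*

$$U(B)=\inf_{\lambda,L}\ \max_{\mu}\ \Big\{P\big[w\wedge(\inf w+L)\big]+Ls+\sigma(B^\top-\Gamma^\top\lambda)-\sigma(\Gamma^\top\mu)\Big\},$$

$$w=\max\{\lambda^\top u,\ \sup\lambda^\top u-L\}+\mu^\top u.$$

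*Here $L\ge0$, and $\lambda,\mu\in\mathbb R^l$ are subject to $\sup\lambda^\top u<\infty$ and $\inf w>-\infty$.*

### 3.2. Asymptotic Properties

**Proposition 4.** *Let Assumptions 1 and 2 hold. If $\Delta_n\le s/2$, then every $(s/4)$-corrupted sample satisfies*

$$\|\hat\beta_n(X')-\beta_0\|\le\|B\tilde\theta(X')-\beta_0\|,$$

*and $\hat\beta_n(X')=B\tilde\theta(X')$ whenever $\|\tilde\theta(X')-\theta_0\|\le r_0s/(4\sqrt{2M})$.*

*In particular, take $s=s_n$ and clean data. If $\tilde\theta\to\theta_0$ in probability, then $\hat\beta_n\to\beta_0$ in probability. If $\tilde\theta-\theta_0=O_P(n^{-1/2})$, then $\Pr(\hat\beta_n=B\tilde\theta)\to1$. If $\tilde\theta=\hat\theta_\varphi$ satisfies (2), then*

$$\sqrt n(\hat\beta_n-\beta_0)\rightsquigarrow N\big(0,\ B(G^\top\Omega^{-1}G)^{-1}B^\top\big).$$

### 3.3. Maximal Bias and Robustness

For models that are not affine, we use one condition on $P_0$.

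**Assumption 3.** As $\eta\downarrow0$, $\ \rho(\eta):=\sup\{\|\theta-\theta_0\|:\ D(P_0,\theta)\le\eta\}=o(\sqrt\eta)$.

By Proposition 2, this condition is necessary for some consistent estimator of $\theta_0$ to have asymptotic maximal bias $o(\sqrt\varepsilon)$. It is verified for two examples in Section 3.4. Our main result is the following finite-sample bound.

**Theorem 1.** *Let Assumption 1 hold and let $P_0\in\mathcal M_{\theta_0}$. On the event $\Delta_n\le s/2$, the following statements hold simultaneously for all $\varepsilon\ge0$, all $c\in\mathbb R^p$ and all pilots.*

*(a) Without further assumptions, $b_n(\hat\beta_n;c,\varepsilon)\le\omega_c(2\varepsilon+4s)$.*

*(b) If the model is affine, then*

$$b_n(\hat\beta_n;c,\varepsilon)\le\omega_c(\kappa_p\varepsilon+4s)\le\kappa_p\,\omega_c(\varepsilon+4s).$$

*(c) Under Assumptions 2 and 3, for every $\tau>0$ there is $\varepsilon_0>0$, depending only on $\tau$, $P_0$ and the model, such that*

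$$b_n(\hat\beta_n;c,\varepsilon)\le(\kappa_p+\tau)\,\omega_c(\varepsilon+4s)\qquad\text{whenever }\varepsilon+4s\le\varepsilon_0.$$

Under Assumption 2, the event in the theorem has probability at least $1-\delta$ once $s\ge2K\sqrt{\log(n/\delta)/n}$.

**Corollary 1.** *Let Assumptions 1 and 2 hold, let $s=s_n$, and let $T_n$ be any consistent estimator.*

*(a) If the model is affine, then for every $P_0\in\mathcal M_{\theta_0}$, every $c$ and every fixed $\varepsilon>0$,*

$$b_n(\hat\beta_n;c,\varepsilon)\le\kappa_p\,b_n(T_n;c,\varepsilon)+o_P(1).$$

*(b) If $P_0$ satisfies Assumption 3, then for every $\tau>0$ the same inequality holds with $\kappa_p+\tau$, for all fixed $\varepsilon>0$ below a threshold that does not depend on $T_n$ or $c$.*

The competitor $T_n$ may be tailored to $\varepsilon$ and to $P_0$, whereas $\hat\beta_n$ uses neither. One can also apply (6) to each coordinate of $\theta$ separately. The resulting vector is efficient whenever the pilot is, and each coordinate satisfies the corollary with $\kappa_1=1$, both upwards and downwards.

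**Remark 1.** The minimum distance estimator can really lose a factor close to two. Take $\mathcal X=\{\pm e_1,\pm e_2\}\subset\mathbb R^2$, $g_\theta(x)=x-(1,a)^\top\theta$ with $0<a<1$, $\Theta=[-1/4,1/4]$, $h\equiv0$, $B=1$ and $P_0$ uniform. Then $D(P,\theta)\ge\frac12\|Pg_\theta\|_1$. Equality holds near $(P_0,0)$, as one sees by moving mass between $e_i$ and $-e_i$. For $P$ near $P_0$, the minimizer of $D(P,\cdot)$ is therefore $Px_1$. For small $\varepsilon$ its maximal bias is $2\varepsilon$, while $\omega_1(\varepsilon)=2\varepsilon/(1+a)$.

When all directions in $\mathbb R^p$ are considered together, the factor $\kappa_p$ is unavoidable.

**Proposition 5.** *For every $p\ge1$, there is an affine model with $d=p$, $l=p+1$, $h\equiv0$ and $B=I_p$ that satisfies Assumption 1 and has the following property. For every $0<\kappa<\kappa_p$, every $0<\varepsilon\le1/(8p)$ and every sequence of estimators $T_n$, there are $P_0\in\mathcal M$, $c\in\mathbb R^p$ and $\xi>0$ with*

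$$\limsup_{n\to\infty}\Pr\big(b_n(T_n;c,\varepsilon)\ge\kappa\,\omega_c(\varepsilon)+\xi\big)>0.$$

### 3.4. Sensitivity and Examples

B-robustness controls the first-order bias under point contamination. The corresponding uniform requirement is a maximal bias of order $\varepsilon$. The next result identifies the best possible coefficient.

**Proposition 6.** *Let Assumptions 1 and 2 hold with $h\equiv0$, let $\theta_0$ be interior, and let $G$ have rank $d$. Put*

$$\gamma_c^*=\inf\Big\{\operatorname*{ess\,sup}_{P_0}\lambda^\top g_{\theta_0}-\inf\lambda^\top g_{\theta_0}:\ G^\top\lambda=B^\top c\Big\}\in[0,\infty].$$

*Then $\liminf_{\eta\downarrow0}\omega_c(\eta)/\eta\ge\gamma_c^*$. Under Assumption 3, $\omega_c(\eta)/\eta\to\gamma_c^*$.*

In this setting, if $\gamma_c^*=\infty$, no consistent estimator has asymptotic maximal bias $O(\varepsilon)$ in the direction $c$. If $\gamma_c^*<\infty$, $p=1$ and Assumption 3 holds, then $\hat\beta_n$ attains the least possible coefficient $\gamma_c^*$, and it does so with an efficient pilot as well as any other. The modulus can also be computed in cases where it is not linear.

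**Proposition 7.** *Let $\theta_0$ be interior. Assumptions 1–3 hold in both of the following cases.*

*(a) (Mean with known variance.) Let $\mathcal X=\mathbb R$, $g_\theta(x)=(x-\theta,\ x^2-\theta^2-1)^\top$, $h\equiv0$ and $B=1$, and let $P_0\in\mathcal M_{\theta_0}$ be arbitrary. For $P_0=N(\theta_0,1)$, moreover,*

$$\omega_{\pm1}(\eta)\sim2\eta\sqrt{2\log(1/\eta)}\qquad(\eta\downarrow0).$$

*(b) (Instrumental variables.) Let $x=(y,v,z)\in\mathcal X=\mathbb R\times\mathbb R^d\times\mathbb R^l$, $g_\theta(x)=z(y-v^\top\theta)$ and $h(x)=(\|z\|\,\|(y,v)\|/A)^q$, where $A>0$ and $q>2$. Suppose that $P_0h<1$ and that $G$ has rank $d$. For $B^\top c\ne0$,*

$$\omega_c(\eta)\sim A\,(1-P_0h)^{1/q}\sqrt{(1+\|\theta_0\|^2)\,c^\top B(G^\top G)^{-1}B^\top c}\ \ \eta^{1-1/q}\qquad(\eta\downarrow0).$$

In (b), the least bias is governed by $(G^\top G)^{-1}$ and the least variance by $(G^\top\Omega^{-1}G)^{-1}$. For a scalar target and a pilot satisfying (2), the estimator (6) attains both, the first to leading order in $\varepsilon$.

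## 4. Conclusions

For a scalar target in a nondegenerate affine model, one estimator combines the efficiency of its pilot with the least asymptotic maximal bias, at every law and every contamination level. Under Assumptions 1–3, the same is true for nonlinear models to first order in the contamination level. For $p$-dimensional targets, the sharp factor is $2p/(p+1)$.

The optimality statements concern a fixed contamination fraction. We claim no optimality for fractions of order $n^{-1/2}$, where bias and variance compete on the same scale [27]. In that range, Proposition 4 shows only that the estimator is at least as accurate as its pilot. For nonsmooth moment functions, we prove only Theorem 1(a). Finally, (6) depends only on the data and the model, but we give no polynomial-time algorithm for it.

## Abbreviations

| | |
|---|---|
| i.i.d. | independent and identically distributed |
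| GMM | generalized method of moments |
| EL | empirical likelihood |
| ET | exponential tilting |
| TV | total variation |

## Appendix A

We begin with three lemmas. The first is standard convex duality.

**Lemma A1.** *(a) On a convex set $\mathcal Z$, let $F$ be bounded and convex, $E$ affine with values in $\mathbb R^l$, and $I$ real-valued and convex. Suppose that $\{E=z,\ I\le t\}$ is nonempty for all $(z,t)$ near zero. Then*

$$\inf\{F:\ E=0,\ I\le0\}=\max_{\lambda\in\mathbb R^l,\ \nu\ge0}\ \inf_{\mathcal Z}\ (F+\lambda^\top E+\nu I).$$

*(b) Fix $\theta$, and let $\mathcal Q$ be the set of probabilities that integrate $\|g_\theta\|+h$. Let $L\ge0$, and let $w$ be a Borel function with $|w|$ bounded by a multiple of $1+\|g_\theta\|+h$. For every probability $P$,*

$$\inf_{Q\in\mathcal Q}\{Qw+L\,\mathrm{TV}(P,Q)\}=P[w\wedge(\inf w+L)],$$

*where the right side is $-\infty$ if $\inf w=-\infty$.*

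**Proof.** (a) The right side is clearly at most the left side. The function $V(z,t)=\inf\{F:E=z,\ I\le t\}$ is convex, bounded below, nonincreasing in $t$ and finite near zero. It therefore has a subgradient $-(\lambda,\nu)$ at zero, with $\nu\ge0$. On $\mathcal Z$ we obtain $F\ge V(E,I)\ge V(0,0)-\lambda^\top E-\nu I$, which is the reverse inequality.

(b) If $\inf w=-\infty$, use point masses. Otherwise $f=w\wedge(\inf w+L)$ has oscillation at most $L$, so

$$Qw+L\,\mathrm{TV}(P,Q)\ge Qf+L\,\mathrm{TV}(P,Q)\ge Pf.$$

Conversely, choose $x^*$ with $w(x^*)\le\inf w+\xi$ and put $A_N=\{w\le\inf w+L,\ \|g_\theta\|+h\le N\}$. The law $Q=P|_{A_N}+P(A_N^c)\delta_{x^*}$ belongs to $\mathcal Q$ and gives a value at most $P(w1_{A_N})+P(A_N^c)(\inf w+L+\xi)$. Let $N\to\infty$ and $\xi\downarrow0$. □

**Lemma A2.** *Let $P,Q_1,\dots,Q_{p+1}$ be probabilities and $a_i=\mathrm{TV}(P,Q_i)$. Some mixture $\bar Q=\sum_j\pi_jQ_j$ satisfies $\mathrm{TV}(\bar Q,Q_i)\le\kappa_pa_i$ for every $i$.*

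**Proof.** If some $a_i=0$, take $\bar Q=Q_i=P$. Otherwise put $\alpha=\kappa_p-1=1-2/(p+1)$. By continuity, there is $R>0$ for which the weights $\pi_i=\frac12(R/a_i-\alpha)_+$ sum to one.

Let $J=\{i:\pi_i>0\}$ and $N=|J|$. Then $R\sum_Ja_j^{-1}=2+N\alpha$, and the Cauchy–Schwarz inequality gives $\sum_Ja_j\ge N^2R/(2+N\alpha)$. Hence

$$\sum_j\pi_ja_j=\frac12\Big(NR-\alpha\sum_Ja_j\Big)\le\frac{NR}{2+N\alpha}\le R,$$

because $N(1-\alpha)=2N/(p+1)\le2$. Since $2\pi_ia_i\ge R-\alpha a_i$,

$$\mathrm{TV}(\bar Q,Q_i)\le\sum_{j\ne i}\pi_j(a_i+a_j)=a_i-2\pi_ia_i+\sum_j\pi_ja_j\le(1+\alpha)a_i.\qquad\square$$

**Lemma A3.** *Let Assumption 1 hold. For finitely many $Q_i\in\mathcal M_{\theta_i}$ and probability weights $\pi_i$, write $\bar Q=\sum\pi_iQ_i$ and $\bar\theta=\sum\pi_i\theta_i$.*

*(a) In an affine model, $\bar Q\in\mathcal M_{\bar\theta}$. For $Q\in\mathcal M$, the function $\eta\mapsto\max_{\beta\in S(Q,\eta)}c^\top\beta$ is concave on $[0,\infty)$, hence continuous on $(0,\infty)$.*

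*(b) Under Assumptions 2 and 3, there is a function $\phi(\eta)=o(\eta)$ such that $D(\bar Q,\bar\theta)\le\phi(\eta)$ whenever $\mathrm{TV}(Q_i,Q_j)\le\eta$ and $D(P_0,\theta_i)\le\eta$ for all $i,j$.*

*(c) Under Assumptions 2 and 3, for every $\tau\in(0,1)$ there is $\eta_0>0$ such that $\omega_c(\alpha\eta)\le(\alpha+\tau)\omega_c(\eta)$ for all $c$, all $1\le\alpha\le3$ and all $0<\eta\le\eta_0$.*

**Proof.** (a) The first assertion follows from linearity. It implies that $D(Q,\cdot)$ is convex, which gives the second.

(b) Write $\rho=\rho(\eta)$, so that $\|\theta_i-\bar\theta\|\le2\rho$. Taylor's formula at $\bar\theta$ and $Q_i(1+h)\le2$ give

$$0=Q_ig_{\theta_i}=Q_ig_{\bar\theta}+(Q_i\dot g_{\bar\theta})(\theta_i-\bar\theta)+R_i,\qquad\|R_i\|\le4M\rho^2.$$

Since $\sum\pi_i(\theta_i-\bar\theta)=0$,

$$\bar Qg_{\bar\theta}=-\sum_i\pi_i\big[(Q_i-Q_1)\dot g_{\bar\theta}\big](\theta_i-\bar\theta)-\sum_i\pi_iR_i.$$

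The measure $|Q_i-Q_1|$ has mass at most $2\eta$ and is dominated by $Q_i+Q_1$. The Cauchy–Schwarz inequality therefore gives $\|(Q_i-Q_1)\dot g_{\bar\theta}\|\le\sqrt{8M\eta}$. As $\bar Qh\le1$, Proposition 1(b), whose proof below does not use this lemma, allows us to take

$$\phi(\eta)=\big(2\rho\sqrt{8M\eta}+4M\rho^2\big)/r_0.$$

This is $o(\eta)$ by Assumption 3.

(c) Let $D(P_0,\theta)\le\alpha\eta$, and choose $Q\in\mathcal M_\theta$ with $\mathrm{TV}(P_0,Q)\le(\alpha+\tau/2)\eta$. Mix $P_0$ and $Q$, giving $Q$ the weight $1/(\alpha+\tau)$. Then $\bar\theta=\theta_0+(\theta-\theta_0)/(\alpha+\tau)$ and $\mathrm{TV}(P_0,\bar Q)\le(1-\tau/8)\eta$. By (b), $D(\bar Q,\bar\theta)\le\phi(4\eta)\le\tau\eta/8$ for small $\eta$. Thus $D(P_0,\bar\theta)\le\eta$, and $c^\top B(\theta-\theta_0)\le(\alpha+\tau)\omega_c(\eta)$. □

**Proof of Proposition 1.** (a) Apply Lemma A1(a) on $\mathcal Q$ with $F(Q)=\mathrm{TV}(P,Q)$, $E(Q)=Qg_\theta$ and $I(Q)=Qh-1$. Assumption 1 gives the feasibility condition. Then use Lemma A1(b) with $L=1$.

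(b) We may suppose that $z=Qg_\theta\ne0$. Choose $H$ as in Assumption 1 with $Hg_\theta=-r_0z/\|z\|$, and put $t=\|z\|/(\|z\|+r_0)$. Then $(1-t)Q+tH\in\mathcal M_\theta$, so $D(Q,\theta)\le t\le\|z\|/r_0$.

(c) For $Q\in\mathcal M_\theta$, Assumption 2 gives $\|Qg_{\theta'}\|\le\sqrt{2M}\|\theta'-\theta\|$. By (b) and the triangle inequality, every $P$ satisfies

$$|D(P,\theta')-D(P,\theta)|\le\sqrt{2M}\,\|\theta'-\theta\|/r_0.\tag{A1}$$

Next, $w\wedge(\inf w+1)=\inf w+\int_0^1 1\{w>\inf w+t\}\,dt$. By (3), for fixed $\theta$, the difference $|D(P_n,\theta)-D(P_0,\theta)|$ is at most $\sup_A|P_n(A)-P_0(A)|$, where $A$ ranges over the inverse images under $(g_\theta,h)$ of half-spaces of $\mathbb R^{l+1}$. This class has Vapnik–Chervonenkis dimension at most $l+2$. By the Vapnik–Chervonenkis inequality and Sauer's lemma ([28], Chapters 12 and 13), the supremum exceeds $t$ with probability at most $8(n+1)^{l+2}e^{-nt^2/32}$. Take a union bound over an $n^{-1/2}$-net of $\Theta$, which has $O(n^{d/2})$ points, and use (A1). □

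**Proof of Proposition 2.** Given $\xi>0$, choose $\theta$ with $D(P_0,\theta)<\varepsilon$ and $c^\top B(\theta-\theta_0)\ge\omega_c(\varepsilon-)-\xi$. There is $Q\in\mathcal M_\theta$ with $\mathrm{TV}(P_0,Q)<\varepsilon$ under which $T_n\to B\theta$ in probability. Take i.i.d. pairs $(X_i,X_i')$ with marginals $P_0$ and $Q$ and with $\Pr(X_i\ne X_i')=\mathrm{TV}(P_0,Q)$. With probability tending to one, $X'$ is $\varepsilon$-corrupted and $c^\top(T_n(X')-\beta_0)\ge\omega_c(\varepsilon-)-2\xi$. □

We use Helly's theorem in the following form: a family of compact convex subsets of $\mathbb R^p$ has a common point if every $p+1$ of its members, not necessarily distinct, have one.

**Proof of Proposition 3.** Write $a(Q)=\mathrm{TV}(P,Q)$.

(a) Choose $\theta$ with $D(P,\theta)\le\inf_{\mathcal M}a+s$. For every $Q\in\mathcal M$,

$$D(Q,\theta)\le a(Q)+D(P,\theta)\le2a(Q)+s.$$

Hence $B\theta\in C_2(P)$ and $\kappa(P)\le2$. The set $C(P)$ is a nested intersection of nonempty compact convex sets, so it has the same properties. If $D(P,\theta)\le s$, the first inequality in the display shows that $B\theta\in C_1(P)\subset C(P)$.

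(b) Given $Q_i\in\mathcal M_{\theta_i}$ for $1\le i\le p+1$, take the weights of Lemma A2. Since $\bar Q\in\mathcal M_{\bar\theta}$, the point $B\bar\theta$ lies in every $S(Q_i,\kappa_pa(Q_i))$. Helly's theorem gives $C_{\kappa_p}(P)\ne\emptyset$.

(c) Let $m_Q(\eta)$ be the right endpoint of $S(Q,\eta)$. By (b), $\kappa(P)=1$. By the continuity in Lemma A3(a), $C(P)=C_1(P)$, and its right endpoint is $\inf_{Q\in\mathcal M}m_Q(a(Q)+s)$. The same continuity shows that, for $\eta>0$,

$$m_Q(\eta)=\sup\{B\theta:\ \theta\in\Theta,\ Q'\in\mathcal Q,\ \Gamma\theta-Q'u=0,\ \mathrm{TV}(Q,Q')\le\eta\}.$$

These constraints remain feasible under small perturbations: mix $Q$ with a measure from Assumption 1, using the weight $\min(\eta/2,1)$. Put $f=\max\{\lambda^\top u,\sup\lambda^\top u-L\}$. Lemma A1(a), followed by Lemma A1(b) for the function $-\lambda^\top u$, gives

$$m_Q(\eta)=\min_{\lambda,L}\{\sigma(B^\top-\Gamma^\top\lambda)+L\eta+Qf\},$$

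where $L\ge0$ and $\sup\lambda^\top u<\infty$. Substitute $\eta=a(Q)+s$ and exchange the two infima. The function $f$ is bounded, so a second application of Lemma A1, with $E=Qu-\Gamma\theta$ and $I\equiv-1$, yields

$$\inf_{Q\in\mathcal M}\{Qf+La(Q)\}=\max_\mu\big\{P[w\wedge(\inf w+L)]-\sigma(\Gamma^\top\mu)\big\},\qquad w=f+\mu^\top u.$$

The right endpoint is thus $U(B)$. Replacing $B$ by $-B$ gives the left endpoint. □

**Proof of Proposition 4.** For an $(s/4)$-corrupted sample, (A1) gives

$$D(P_n',\theta)\le\frac s4+\Delta_n+D(P_0,\theta)\le\frac{3s}4+\frac{\sqrt{2M}}{r_0}\|\theta-\theta_0\|.$$

By Proposition 3(a), $C(P_n')$ contains $B\theta$ whenever $\|\theta-\theta_0\|\le r_0s/(4\sqrt{2M})$. In particular, it contains $\beta_0$. Projection on a closed convex set fixes its points and does not increase distances, which proves the first two assertions. The others follow because $\Pr(\Delta_n\le s_n/2)\to1$ and $\sqrt n\,s_n\to\infty$. □

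**Proof of Theorem 1.** Fix an $\varepsilon$-corrupted sample. Write $P=P_n'$, $\hat\beta=\hat\beta_n(X')$ and $a(Q)=\mathrm{TV}(P,Q)$.

(a) Since $D(P_n,\theta_0)\le s/2$, for every $\xi>0$ there is $Q_\xi\in\mathcal M_{\theta_0}$ with $\mathrm{TV}(P_n,Q_\xi)\le s/2+\xi$. For $\kappa>\kappa(P)$, (5) and (4) give

$$\hat\beta\in S\big(Q_\xi,\ \kappa(\varepsilon+s/2+\xi)+s\big)\subset S\big(P_0,\ \kappa\varepsilon+(\kappa+1)(s/2+\xi)+3s/2\big).$$

As $\kappa\downarrow\kappa(P)\le2$ and $\xi\downarrow0$, the last radius tends to a limit that is at most $\kappa(P)\varepsilon+3s$. Therefore

$$\hat\beta\in S\big(P_0,\ \kappa(P)\varepsilon+4s\big),\tag{A2}$$

which proves (a).

(b) The first inequality follows from (A2) and Proposition 3(b). The second holds because $\omega_c$ is nonnegative, nondecreasing and concave.

(c) Let $0<\tau<1$ and $e=\varepsilon+s$. We first show that, for all sufficiently small $e$,

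$$\hat\beta\in S\big(P_0,\ (\kappa_p+\tau)\varepsilon+4s\big).\tag{A3}$$

*Case 1: some $Q\in\mathcal M$ has $a(Q)<\tau e/3$.* Choose $\kappa>2$ with $(\kappa+1)a(Q)\le\tau e$. By (4),

$$\hat\beta\in S(Q,\kappa a(Q)+s)\subset S\big(P_0,(\kappa+1)a(Q)+\varepsilon+3s/2\big)\subset S\big(P_0,(1+\tau)\varepsilon+5s/2\big).$$

This gives (A3).

*Case 2: $a(Q)\ge\tau e/3$ for all $Q\in\mathcal M$.* Put $\mathcal N=\{Q\in\mathcal M:a(Q)\le4e/\tau\}$. This family contains $Q_*:=Q_{s/2}$ from part (a), which satisfies $a(Q_*)\le e$.

Take $Q_i\in\mathcal N\cap\mathcal M_{\theta_i}$ for $1\le i\le p+1$. Then

$$\mathrm{TV}(Q_i,Q_j)\le8e/\tau,\qquad D(P_0,\theta_i)\le a(Q_i)+\varepsilon+s/2\le5e/\tau.$$

Use the weights of Lemma A2. For $e$ below a threshold depending only on $\tau$ and $\phi$, Lemma A3(b) gives

$$D(\bar Q,\bar\theta)\le\phi(8e/\tau)\le\tau^2e/3\le\tau a(Q_i)\qquad\text{for every }i.$$

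Thus $D(Q_i,\bar\theta)\le(\kappa_p+\tau)a(Q_i)$ for every $i$. By Helly's theorem, some $\beta^*$ lies in $S(Q,(\kappa_p+\tau)a(Q))$ for all $Q\in\mathcal N$.

Now let $Q\in\mathcal M\setminus\mathcal N$. We have $\kappa_p+\tau+1\le4$ and $4e<\tau a(Q)$. Hence, by (4),

$$\beta^*\in S\big(Q_*,(\kappa_p+\tau)e\big)\subset S\big(Q,\ a(Q)+4e\big)\subset S\big(Q,(1+\tau)a(Q)\big).$$

It follows that $\beta^*\in C_{\kappa_p+\tau}(P)$, so $\kappa(P)\le\kappa_p+\tau$. Now (A2) gives (A3).

Finally, when $\varepsilon+4s$ is small enough, (A3) and Lemma A3(c) give

$$c^\top(\hat\beta-\beta_0)\le\omega_c\big((\kappa_p+\tau)(\varepsilon+4s)\big)\le(\kappa_p+2\tau)\,\omega_c(\varepsilon+4s).$$

Replace $\tau$ by $\tau/2$. □

**Proof of Corollary 1.** The event in Theorem 1 has probability tending to one. In the affine case, $\omega_c$ is continuous at $\varepsilon$, so (a) follows from Theorem 1(b) and Proposition 2.

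For (b), fix $0<t<1/2$. For small $\varepsilon$ and large $n$, we have $\varepsilon+4s_n\le(1+t)\varepsilon$. On the same event, Theorem 1(c) and Lemma A3(c) give

$$b_n(\hat\beta_n;c,\varepsilon)\le(\kappa_p+t)\Big(\frac{1+t}{1-t}+t\Big)\,\omega_c\big((1-t)\varepsilon\big).$$

Choose $t$ so that the coefficient is at most $\kappa_p+\tau$, and apply Proposition 2. □

**Proof of Proposition 5.** Let $\mathcal X=\{\pm e_1,\dots,\pm e_{p+1}\}\subset\mathbb R^{p+1}$ and $g_\theta(x)=x-\Gamma\theta$, where

$$\Gamma\theta=\Big(\theta_1,\dots,\theta_p,-\sum_j\theta_j\Big)^\top,\qquad\Theta=\{\theta:\|\Gamma\theta\|_1\le1/2\}.$$

The means of the laws on $\mathcal X$ fill the unit $\ell_1$ ball, so Assumption 1 holds. For $\varsigma\in\{\pm1\}^{p+1}$ we have $|\varsigma^\top x|\le1$ on $\mathcal X$. Consequently, the direction $c=\Gamma^\top\varsigma$ satisfies $\omega_c(\varepsilon)\le2\varepsilon$ at every $P_0$.

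Choose $t<2\varepsilon$ with $\xi:=\kappa_pt-2\kappa\varepsilon>0$. Let $P^*$ put mass $(1\pm t)/(2p+2)$ at $\pm e_i$. Obtain $Q_j$ from $P^*$ by moving mass $t/2$ from $e_j$ to $-e_j$, which is possible because $t\le1/(4p)$. The mean of $Q_j$ is

$$z_j=t\Big(\frac{(1,\dots,1)^\top}{p+1}-e_j\Big).$$

Its coordinates sum to zero and $\|z_j\|_1=\kappa_pt\le1/2$. Thus $Q_j\in\mathcal M$.

On the range of $\Gamma$, the function $z\mapsto\sum_j\|z-z_j\|_1$ is convex and invariant under permutations of the coordinates. It is therefore minimal at zero. Whatever the value of $T_n$, some pair $(j,\varsigma)$ then satisfies

$$\varsigma^\top(\Gamma T_n-z_j)\ge\kappa_pt.$$

There are finitely many pairs. For one of them, under sampling from $P^*$, this event has probability bounded away from zero along a subsequence. Take $P_0=Q_j$ and $c=\Gamma^\top\varsigma$. Since $\mathrm{TV}(Q_j,P^*)=t/2<\varepsilon$, the coupling used for Proposition 2 makes a sample from $P^*$ an $\varepsilon$-corrupted sample with probability tending to one. As $\kappa_pt\ge\kappa\omega_c(\varepsilon)+\xi$, the result follows. □

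**Proof of Proposition 6.** Write $g_0=g_{\theta_0}$ and $\mathrm{osc}(\lambda)=\operatorname{ess\,sup}_{P_0}\lambda^\top g_0-\inf\lambda^\top g_0$. Since $h\equiv0$, both derivatives of $g$ are bounded.

Let $W$ be the set of vectors $Rg_0-Hg_0$, where $R$ is a probability with bounded density with respect to $P_0$ and $H$ is a finitely supported probability. This set is convex, has support function $\mathrm{osc}$, and contains a neighbourhood of zero by Assumption 1.

Put $\gamma=\sup\{c^\top Bv:Gv\in W\}$. We claim that $\gamma\ge\gamma_c^*$, and we may assume that $\gamma<\infty$. On the range of $G$, the linear form $Gv\mapsto c^\top Bv$ is dominated by $\gamma$ times the gauge of $W$. The Hahn–Banach theorem extends it to a vector $\lambda$ with $G^\top\lambda=B^\top c$ and $\mathrm{osc}(\lambda)\le\gamma$. This proves the claim.

Let $Gv=Rg_0-Hg_0\in W$. For small $t>0$, the measure $Q=P_0-tR+tH$ is a probability, $\theta_0+tv\in\Theta$, and $Qg_{\theta_0+tv}=O(t^2)$. Proposition 1(b) gives $D(P_0,\theta_0+tv)\le t+O(t^2)$. Hence $\liminf\omega_c(\eta)/\eta\ge c^\top Bv$, and the lower bound follows.

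For the upper bound, let $G^\top\lambda=B^\top c$ with $\mathrm{osc}(\lambda)<\infty$, and let $D(P_0,\theta)\le\eta$. For $Q\in\mathcal M_\theta$, the inequality $(P_0-Q)^+\le P_0$ gives

$$\lambda^\top P_0g_\theta=(P_0-Q)\lambda^\top g_\theta\le\mathrm{TV}(P_0,Q)\big(\mathrm{osc}(\lambda)+2\sqrt M\|\lambda\|\rho(\eta)\big).$$

The left side equals $c^\top B(\theta-\theta_0)+O(\rho(\eta)^2)$. Taking the infimum over $Q$ and using Assumption 3, we obtain $\omega_c(\eta)\le\eta\,\mathrm{osc}(\lambda)+o(\eta)$. □

**Proof of Proposition 7.** For the upper bounds, it suffices to treat $Q\in\mathcal M_\theta$ with $\mathrm{TV}(P_0,Q)\le\eta$, since replacing $\eta$ by $\eta+\eta^2$ does not change the asymptotics.

(a) The set $\mathcal M_\theta$ consists of the laws with mean $\theta$ and variance one, so we may translate to $\theta_0=0$. Assumption 2 is clear. For Assumption 1, take a two-point law with mean $\theta+z_1$ and variance $1+z_2-2\theta z_1-z_1^2$, which is positive for small $z$.

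Let $t=t(\eta)$ be the supremum of $\int x^2d\mu$ over the measures $0\le\mu\le P_0$ of mass at most $\eta$. Then $t>0$ and $t\to0$. For $\theta>0$ and $a>0$, Minkowski's inequality applied to $(P_0-Q)^+$ gives

$$\theta(2a-\theta)=(P_0-Q)\big[(x-a)^2\big]\le(\sqrt t+a\sqrt\eta)^2.$$

The choice $a=\theta$ yields $\theta\le\sqrt t/(1-\sqrt\eta)$. The choice $a=\sqrt{t/\eta}$ then yields $\theta\le(2+o(1))\sqrt{\eta t}$. Negative $\theta$ are treated in the same way, and Assumption 3 follows.

For the normal law, $t\sim2\eta\log(1/\eta)$, which gives the upper bound. For the lower bound, fix $0<\xi<1$ and reflect the lower tail of mass $(1-\xi)\eta$ about zero. The new law $Q$ has second moment one and mean $\theta\sim2(1-\xi)\eta\sqrt{2\log(1/\eta)}$. Thus $\|Qg_\theta\|=\theta^2=o(\eta)$, and Proposition 1(b) gives $D(P_0,\theta)\le\eta$ for small $\eta$. Let $\xi\downarrow0$ and use symmetry.

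(b) Point masses at $(1,0,z)$ give Assumption 1. Assumption 2 holds because $\|\dot g_\theta\|\le Ah^{1/q}$ and $\ddot g_\theta=0$. With $A_\theta=A\sqrt{1+\|\theta\|^2}$, we have $\|g_\theta\|\le A_\theta h^{1/q}$ and $P_0g_\theta=G(\theta-\theta_0)$.

The measure $(P_0-Q)^+$ is dominated by $P_0$ and has mass at most $\eta$, so $(P_0-Q)^+h=o(1)$ uniformly in $Q$. Consequently $(Q-P_0)^+h\le1-P_0h+o(1)$. Hölder's inequality gives

$$\|G(\theta-\theta_0)\|=\|(P_0-Q)g_\theta\|\le A_\theta\,\eta^{1-1/q}\big((1-P_0h)^{1/q}+o(1)\big).$$

This proves Assumption 3. It also proves the upper bound, since $\max\{c^\top Be:\|Ge\|=1\}=(c^\top B(G^\top G)^{-1}B^\top c)^{1/2}$.

Conversely, let $e$ attain this maximum and put $\theta=\theta_0+te$ with $t>0$ small. Define $x^*=(y,v,z)$ by

$$(y,v)=(1,-\theta),\qquad z=-\frac{(1-\eta)\,t\,Ge}{\eta\,(1+\|\theta\|^2)}.$$

The law $Q=(1-\eta)P_0+\eta\delta_{x^*}$ satisfies $Qg_\theta=0$ and $Qh\le P_0h+\eta^{1-q}(t/A_\theta)^q$. It therefore belongs to $\mathcal M_\theta$ whenever $t\le A_\theta(1-P_0h)^{1/q}\eta^{1-1/q}$. Since $A_\theta\to A_{\theta_0}$ as $t\to0$, the lower bound follows. □
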